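# Global Convergence and Sharp Error Bounds for the Regularized Modified Gauss–Newton Method under a Known Bound on the Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vasin's two-stage method for nonlinear ill-posed equations in Hilbert spaces is studied when the solution lies in a known ellipsoid and the linearization remainder satisfies a known Lipschitz-type bound. For a suitable a priori choice of the regularization parameter and of a weight in the data space, the iterations are proved to be strongly Fejér and convergent, with no closeness condition on the starting point. The error bound can be brought arbitrarily close to a quantity that is at most $\sqrt2$ times the minimax error over the class of operators. This quantity equals the minimax error in complex spaces and in two principal real cases. For sourcewise representable solutions and range invariance with a constant $d<1$, the best possible constant in the error estimate is found explicitly. For a bounded closed convex a priori set, the limiting error of a related process is at most twice the minimax error.

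**Keywords:** ill-posed problem, modified Gauss–Newton method, Fejér process, information operator, optimal method

## 1. INTRODUCTION

Let $U$ and $F$ be Hilbert spaces, both real or both complex. We seek a solution $\hat u$ of the nonlinear, possibly ill-posed equation
$$A(u)=f \tag{1}$$
from data $f_\delta$ with $\|f-f_\delta\|\le\delta$, $\delta>0$. Fix a trial solution $u^0$ and put $K=A'(u^0)$. The two-stage method replaces (1) by
$$K^*W(A(u)-f_\delta)+\alpha B(u-u^0)=0 \tag{2}$$
and computes a solution $u_\alpha$ of (2) by the iterations
$$u^{k+1}=u^k-\gamma(K^*WK+\alpha B)^{-1}\big[K^*W(A(u^k)-f_\delta)+\alpha B(u^k-u^0)\big]\equiv T(u^k). \tag{3}$$
The information operator $B$ and the weight $W$ are self-adjoint and positive definite.

Vasin [1] analyzed this method for $W=I$. His Theorem 1 assumes that $B\ge\kappa I$, $\|K\|\le N_0$, and $A'$ has Lipschitz constant $N_2$. It gives convergence and the strong Fejér property if (2) has a solution within a distance of order $\kappa\alpha/(N_0N_2)$ from $u^0$ and $\gamma$ is below a bound that vanishes with $\alpha$. The error is estimated in [1], with the help of [2], only for $B=I$. The estimate is $O(\delta^{2p/(2p+1)})$ for $\hat u-u^0$ in the range of $(K^*K)^p$, $0<p\le1$. It requires the range invariance condition
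$$[A'(u)-K]w=K\phi(u,w),\qquad\|\phi(u,w)\|\le k_0\|u-u^0\|\,\|w\| \tag{4}$$
in a ball $S(u^0;r^0)$ with $d=k_0r^0<1$.

Other methods with a frozen derivative were shown to be order optimal by Mahale and Nair [3] and Jin [4]. Kaltenbacher [5, 6] proved convergence and rates under a difference form of range invariance. These works concern the order of the error. Methods that attain the least possible error itself are known for linear equations, from the work of Melkman and Micchelli [7], Vainikko [8], and Schröter and Tautenhahn [9]; see also [10]. We know of no such result for the nonlinear method (2), (3).

We describe the nonlinearity by a bounded linear operator $E$ from a Hilbert space $X$ into $F$. For all $u,w$ in a closed convex set $D$ containing $u^0$ and $\hat u$, we require that
$$A(u)-A(w)=K(u-w)+E\xi\quad\text{for some }\xi\in X,\ \ \|\xi\|\le\|u-w\|. \tag{5}$$
Both settings of [1] are covered.

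- If $\|A'(u)-K\|\le\varepsilon$ in $D$, then (5) holds with $E=\varepsilon I$. This is the case for a Lipschitz derivative in a ball.
- If (4) holds in $D=S(u^0;r^0)$, then (5) holds with $E=dK$.

Indeed, the remainder is the mean of $[A'(\cdot)-K](u-w)$ over a segment, and the image of a closed ball under $E$ is closed and convex.

Let $P$ be the metric projection onto $D$. Since $P$ is nonexpansive, the extension $A(Pu)+K(u-Pu)$ satisfies (5) on all of $U$. We understand (2) and (3) with this extension, and denote by $\mathcal A$ the class of all maps $U\to F$ satisfying (5) everywhere.

The a priori information is $\hat u\in M$. Unless stated otherwise, $M$ is the ellipsoid
$$M=\{u^0+Gv:\ \|v\|\le1\}, \tag{6}$$
where $G$ is a bounded linear operator in $U$ that need not be related to $K$. Put $M_0=(M-M)/2$ and
$$\omega=\omega(\delta,E)=\sup\{\|h\|:\ h\in M_0,\ \xi\in X,\ \|\xi\|\le\|h\|,\ \|Kh+E\xi\|\le\delta\}. \tag{7}$$
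Pairs satisfying the constraints in (7) are called feasible. Let $\omega_c$ be the same quantity for the complexified spaces and operators, with $\omega_c=\omega$ if the spaces are already complex.

Our main result is Theorem 1. For any $E$, any $G$, and any $\Omega>\omega_c$, it provides $\alpha$ and $W$ for which process (3) with $B^{-1}=GG^*$ is strongly Fejér on the whole space for all $0<\gamma\le1$, and its limit has error at most $\Omega$. Solvability of (2) is a conclusion, and $\|u^0-u_\alpha\|$ is unrestricted. Theorem 2 enlarges the radius in [1] for prescribed $\alpha$. Theorem 3 shows that no method can guarantee an error below $\omega$ for all $A\in\mathcal A$, that $\omega_c\le\sqrt2\,\omega$, and that $\omega_c=\omega$ in both settings of [1]. Theorem 4 gives explicit parameters and the sharp constant on source sets when $E=dK$, $d<1$. Theorem 5 treats bounded closed convex sets $M$.

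## 2. CONVERGENCE OF THE ITERATIVE PROCESS

The step operator can be written as
$$T=(1-\gamma)I+\gamma T_1,\qquad T_1(u)=u^0+R\,[f_\delta-A(u)+K(u-u^0)], \tag{8}$$
where
$$R=(K^*WK+\alpha B)^{-1}K^*W=B^{-1}K^*(KB^{-1}K^*+\alpha W^{-1})^{-1}.$$
The solutions of (2) are the fixed points of $T_1$. The last expression for $R$ makes sense for any bounded self-adjoint $B^{-1}\ge0$. When $B^{-1}$ has no bounded inverse, we use (8) as the definition of (2) and (3).

**Lemma 1.** *Suppose that $\|T_1(u)-u_\alpha\|\le q\|u-u_\alpha\|$, $q<1$, either in $U$ or in a ball centered at $u_\alpha$ and containing $u^0$. Let $0<\gamma\le1$. Then $T$ is strongly $\{u_\alpha\}$-Fejér in that set:*
$$\|T(u)-u_\alpha\|^2\le\|u-u_\alpha\|^2-\nu\|T(u)-u\|^2,\qquad\nu=\frac{2}{\gamma(1+q)}-1>0. \tag{9}$$
*Moreover,*
$$\|u^k-u_\alpha\|\le(1-\gamma+\gamma q)^k\|u^0-u_\alpha\|. \tag{10}$$

**Proof.** Estimate (10) follows from (8) by induction. Put $e=u-u_\alpha$ and $e_1=T_1(u)-u_\alpha$. Then
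$$\|e\|^2-\|e_1\|^2\ge\frac{1-q}{1+q}(\|e\|+\|e_1\|)^2\ge\frac{1-q}{1+q}\|e-e_1\|^2.$$
Substitute this into the identity
$$\|T(u)-u_\alpha\|^2=\|e\|^2-\gamma(\|e\|^2-\|e_1\|^2)-\gamma(1-\gamma)\|e-e_1\|^2$$
and use $T(u)-u=\gamma(e_1-e)$ to obtain (9). ∎

The next lemma derives both the convergence and the accuracy of the nonlinear process from one inequality for linear operators.

**Lemma 2.** *Let $a,b>0$, $0<c<1$, $\Omega>0$, and $a+b\le(1-c)\Omega^2$. Suppose that*
$$\|Gv-R(KGv+\delta y+E\xi)\|^2\le a\|v\|^2+b\|y\|^2+c\|\xi\|^2 \tag{11}$$
*for all $v\in U$, $y\in F$, $\xi\in X$. Then, for every $A\in\mathcal A$ and $f_\delta\in F$, the map $T_1$ is a contraction of $U$ with constant $\|RE\|\le\sqrt c$. If $\hat u\in M$, $\|A(\hat u)-f_\delta\|\le\delta$, and $0<\gamma\le1$, then*
$$\|u^k-\hat u\|^2\le\Omega^2+(1-\gamma+\gamma c)^k\big(\|u^0-\hat u\|^2-\Omega^2\big),\qquad\|u_\alpha-\hat u\|\le\Omega. \tag{12}$$

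**Proof.** By (5), $T_1(u)-T_1(w)=-RE\xi$ with $\|\xi\|\le\|u-w\|$. Taking $v=0$, $y=0$ in (11) gives $\|RE\|^2\le c$.

For the second assertion, fix $u\in U$ and write
$$\hat u=u^0+Gv,\qquad f_\delta=A(\hat u)+\delta y,\qquad A(\hat u)-A(u)=K(\hat u-u)+E\xi,$$
where $\|v\|\le1$, $\|y\|\le1$, and $\|\xi\|\le\|u-\hat u\|$. By (8),
$$\hat u-T_1(u)=Gv-R(KGv+\delta y+E\xi).$$
Hence $\|T_1(u)-\hat u\|^2\le(1-c)\Omega^2+c\|u-\hat u\|^2$. Convexity of the squared norm gives
$$\|T(u)-\hat u\|^2-\Omega^2\le(1-\gamma+\gamma c)\big(\|u-\hat u\|^2-\Omega^2\big).$$
Iterating and letting $k\to\infty$, we obtain (12). ∎

The numbers $a,b,c$ arise as Lagrange multipliers for (7). The argument is the complex S-procedure of Fradkov and Yakubovich [11], which we give in full.

**Lemma 3.** *For every $\Omega>\omega_c$ there are $a,b>0$ and $0<c<1$ such that $a+b=(1-c)\Omega^2$ and*
$$\|Gv\|^2\le a\|v\|^2+b\delta^{-2}\|KGv+E\xi\|^2+c\|\xi\|^2\qquad\text{for all }v,\xi. \tag{13}$$

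**Proof.** It suffices to prove (13) in the complexified spaces. For $x=(v,\xi)$ and $h=Gv$, define the Hermitian forms
$$p_1=\Omega^2\|v\|^2-\|h\|^2,\qquad p_2=\frac{\Omega^2}{\delta^2}\|Kh+E\xi\|^2-\|h\|^2,\qquad p_3=\|\xi\|^2-\|h\|^2.$$

We claim that $\max_ip_i(x)\ge\eta\|x\|^2$ for some $\eta>0$ and all $x$. Otherwise there are unit vectors $x_n$ with $p_i(x_n)\le1/n$, $i=1,2,3$. Adding the inequalities for $p_1$ and $p_3$ shows that $\liminf\|h_n\|>0$. Rescale so that $\|h_n\|=\Omega$. Then
$$\limsup\|v_n\|\le1,\qquad\limsup\|\xi_n\|\le\Omega,\qquad\limsup\|Kh_n+E\xi_n\|\le\delta.$$
Multiplying first $\xi_n$, and then the whole pair, by factors tending to one, we obtain feasible pairs. Thus $\omega_c\ge\Omega$, a contradiction.

Put $\tilde p_i=p_i-\eta\|x\|^2$. The range of $\tilde p=(\tilde p_1,\tilde p_2,\tilde p_3)$ is a cone in $\mathbb R^3$, and we check that it is convex. Given $x_1,x_2$, write
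$$\tilde p_i(z_1x_1+z_2x_2)=\operatorname{tr}(H_izz^*),\qquad z\in\mathbb C^2,$$
with Hermitian $2\times2$ matrices $H_i$. Such matrices form a real space of dimension four. Hence there is a Hermitian $Y\ne0$ with $\operatorname{tr}(H_iY)=0$, $i=1,2,3$. For a suitable real $t$, the matrix $I+tY$ is positive semidefinite and singular, so it equals $zz^*$ for some $z$. For this $z$ we have $\tilde p(z_1x_1+z_2x_2)=\tilde p(x_1)+\tilde p(x_2)$.

By the claim, this convex cone does not meet the open negative orthant. Separation gives $\mu_i\ge0$ with $\sum\mu_i=1$ and $\sum\mu_ip_i(x)\ge\eta\|x\|^2$. The forms are bounded, so after a small change of the $\mu_i$ we have $\mu_i>0$, $\sum\mu_i=1$, and $\sum\mu_ip_i\ge0$. Take $a=\mu_1\Omega^2$, $b=\mu_2\Omega^2$, $c=\mu_3$. ∎

**Theorem 1.** *Let $K,E,G$ be arbitrary bounded linear operators, let $\tau\ge1$, and let $\Omega>\omega_c(\delta,\tau E)$. There are $\alpha,\beta>0$ and $0<q<1/\tau$, depending only on $K,E,G,\delta,\tau,\Omega$, such that the method with*
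$$B^{-1}=GG^*,\qquad W=(I+\beta EE^*)^{-1}$$
*has the following properties for all $A\in\mathcal A$, $f_\delta\in F$, and $0<\gamma\le1$:*

*(i) Equation (2) has a unique solution $u_\alpha$.*

*(ii) The operator $T$ satisfies (9) on all of $U$, and the iterations converge with estimate (10).*

*(iii) If $\hat u\in M$ and $\|A(\hat u)-f_\delta\|\le\delta$, then (12) holds with $c=q^2$. In particular, $\|u_\alpha-\hat u\|\le\Omega$.*

**Proof.** Apply Lemma 3 to $\tau E$ and replace $\xi$ by $\xi/\tau$. This gives (13) for $E$, with $0<c<\tau^{-2}$ and $a+b\le(1-c)\Omega^2$. Set
$$\alpha=\frac{a\delta^2}{b},\qquad\beta=\frac{b}{c\delta^2},\qquad q=\sqrt c.$$

We deduce (11) from (13) by the projection argument of the linear theory (cf. [7] and [10, Lemma 3]). Equip $U\times F\times X$ with the Hilbert norm
$$|||x|||^2=a\|v\|^2+b\|y\|^2+c\|\xi\|^2,\qquad x=(v,y,\xi),$$
and let $Lx=KGv+\delta y+E\xi$. Inequality (13) says that $\|Gv\|\le|||x|||$ on $\ker L$. Further,
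$$L^*g=(a^{-1}G^*K^*g,\ b^{-1}\delta g,\ c^{-1}E^*g),\qquad LL^*=a^{-1}(KGG^*K^*+\alpha W^{-1}),$$
so $LL^*$ is boundedly invertible. The orthogonal projection of any $x$ onto $\ker L$ is $x'=x-L^*(LL^*)^{-1}Lx$. Its first component $v'$ satisfies $Gv'=Gv-RLx$. Consequently,
$$\|Gv-RLx\|\le|||x'|||\le|||x|||,$$
which is (11). Assertions (i)–(iii) now follow from Lemma 2, the contraction principle, and Lemma 1. ∎

The value $\tau=1$ gives the best accuracy, while $\tau>1$ prescribes a convergence rate independent of $\delta$. In finite dimensions, the parameters are found from (13), which is a linear matrix inequality in $a,b,c$. By (12), the iterates stay in the ball $S(\hat u;\max\{\Omega,\|u^0-\hat u\|\})$. If this ball lies in $D$, the extension of $A$ is never used.

For $E=\varepsilon I$, the weight is a scalar and can be absorbed into $\alpha$, so the method is exactly that of [1]. In general the weight is needed; see Remark 1.

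If $\alpha$ and $B$ are prescribed, Lemma 1 and the classical estimate for the modified Newton method give the following local statement.

**Theorem 2.** *Let $W=I$, $B\ge\kappa I$ with $\kappa>0$, and $\|K\|\le N_0$. Suppose that (2) has a solution $u_\alpha$, that $A$ is continuously differentiable with $\|A'(u)-K\|\le N_2\|u-u^0\|$ in $S(u_\alpha;\rho)$, and that*
$$\|u^0-u_\alpha\|\le\rho<\rho_*=\max\Big\{\frac{4\sqrt{\kappa\alpha}}{3N_2},\ \frac{2\kappa\alpha}{3N_0N_2}\Big\}.$$
*Then (9) holds in $S(u_\alpha;\rho)$ and (10) is valid, with $q=\rho/\rho_*$ and any $0<\gamma\le1$. The factor $4/3$ cannot be increased.*

**Proof.** For $x=Ry$ we have $\|Kx\|^2+\kappa\alpha\|x\|^2\le\|y\|\,\|Kx\|$. Therefore $\|R\|\le\min\{1/(2\sqrt{\kappa\alpha}),\,N_0/(\kappa\alpha)\}$. For $e=u-u_\alpha$ with $\|e\|\le\rho$,
$$\|T_1(u)-u_\alpha\|\le\|R\|\,\|e\|\int_0^1N_2\|u_\alpha+te-u^0\|\,dt\le\tfrac32N_2\rho\|R\|\,\|e\|\le q\|e\|,$$
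and Lemma 1 applies.

For sharpness, take $U=F=\mathbb R$, $u^0=0$, $B=\kappa$, $N_0=\sqrt{\kappa\alpha}$, $A(u)=N_0u-N_2u^2/2$, and $f_\delta=N_2\rho_*^2$. Equation (2) has the roots $\rho_*$ and $2\rho_*$. For $u_\alpha=\rho_*$, the ball $S(u_\alpha;\rho_*)$ contains a second fixed point of $T$, and $T$ moves points just beyond it away from $u_\alpha$. Thus (9) fails in every larger ball. ∎

## 3. ERROR ESTIMATION AND OPTIMALITY OF THE TWO-STAGE METHOD

Define the minimax error by
$$\Delta=\sup_{A\in\mathcal A}\ \inf_{\Phi:F\to U}\ \sup\{\|\Phi(f_\delta)-\hat u\|:\ \hat u\in M,\ \|A(\hat u)-f_\delta\|\le\delta\}.$$
The competing method $\Phi$ is an arbitrary map chosen with full knowledge of $A$. In particular, it may use derivatives at any number of points.

**Theorem 3.** *For any nonempty bounded closed convex set $M$, we have $\Delta\ge\omega$. This remains true if $\mathcal A$ is restricted to maps that are smooth over the reals and have $A'(u^0)=K$. For the ellipsoid (6),*
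$$\omega\le\Delta\le\omega_c\le\sqrt2\,\omega,$$
*and $\omega=\Delta=\omega_c$ in each of the following cases:*

*(a) the spaces are complex;*

*(b) $E=\varepsilon I$, $\varepsilon\ge0$, and $G$ is arbitrary;*

*(c) $E=dK$, $d>0$, and $G=\varphi(K^*K)$ with a bounded Borel function $\varphi\ge0$.*

Thus, in cases (a)–(c), the error guaranteed by Theorem 1 can be made arbitrarily close to the minimax error.

**Proof.** The lower bound adapts the usual two-point argument [12]. Let $(h,\xi)$ be feasible, $h\ne0$, and choose $m$ with $m\pm h\in M$. For $\eta>0$, put $\chi(s)=s-\eta\tanh(s/\eta)$ and
$$A(u)=K(u-u^0)+\chi\Big(\frac{\operatorname{Re}\langle u-u^0,h\rangle}{\|h\|^2}\Big)E\xi.$$
Since $0\le\chi'\le1$, $\chi'(0)=0$, and $\|\xi\|\le\|h\|$, we have $A\in\mathcal A$ and $A'(u^0)=K$. For $0<t<1$ and sufficiently small $\eta$,
$$\|A(m+th)-A(m-th)\|\le2t\delta+2\eta\|E\xi\|\le2\delta.$$
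The midpoint of these two images is admissible data for both solutions $m\pm th$. Any method errs by at least $t\|h\|$ on one of them. Hence $\Delta\ge\omega$.

Theorem 1 with $\tau=1$ gives $\Delta\le\omega_c$, which settles (a). From now on the spaces are real.

For a complex vector $x$, let $x_\vartheta=\operatorname{Re}(e^{i\vartheta}x)$. Every real quadratic form $Q$, extended to a Hermitian form, satisfies
$$Q(x_\vartheta)+Q(x_{\vartheta+\pi/2})=Q(x).$$
The difference of the two summands changes sign when $\vartheta$ increases by $\pi/2$, so they are equal for some $\vartheta$. This is the rotation used in rank-one decompositions [13]. Apply it to $Q=p_3$ and $x=(v,\xi)$, where $\|v\|\le1$ and $(Gv,\xi)$ is feasible. Both resulting real pairs are feasible, and one of them carries at least half of $\|Gv\|^2$. Thus $\omega_c\le\sqrt2\,\omega$.

In case (b), an element $h\in M_0$ belongs to a feasible pair if and only if $\|Kh\|\le\delta+\varepsilon\|h\|$. Let a complex $h=Gv$ satisfy this, with $\|v\|\le1$ and $\|h\|=t>0$. The forms
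$$Q_1(w)=t^2\|w\|^2-\|Gw\|^2,\qquad Q_2(w)=\|KGw\|^2-(\varepsilon+\delta/t)^2\|Gw\|^2$$
are nonpositive at $v$. Choose $\vartheta$ so that $Q_2\le0$ at both $v_\vartheta$ and $v_{\vartheta+\pi/2}$. One of these vectors, say $w$, is nonzero and has $Q_1(w)\le0$. Then $Gw\ne0$, and we rescale $w$ so that $\|Gw\|=t$. This gives $\|w\|\le1$ and $\|KGw\|\le\delta+\varepsilon t$, so $\omega\ge t$.

In case (c), represent $U$ as a real $L^2$ space in which $K^*K$ is a multiplication operator. Replace a complex pair $(v,\xi)$, with $h=Gv$, by
$$v'=|v|,\qquad\xi'=(|h+d\xi|-|h|)/d.$$
Then $Gv'=|h|$, $|\xi'|\le|\xi|$, and $\|K(Gv'+d\xi')\|=\|K(h+d\xi)\|$. Feasibility and $\|h\|$ are preserved, so $\omega=\omega_c$. ∎

We turn to sourcewise representable solutions, for which no weight is needed and the parameters are explicit. Let
$$\Lambda=K^*K,\qquad G=r\Lambda^p\quad(p,r>0),\qquad E=dK\quad(0<d<1).$$
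Introduce the notation
$$\theta=\min\{d,2p\},\qquad\mu=\frac{2p}{2p+1},\qquad t_\delta=\Big(\frac{\delta}{(1-\theta)r}\Big)^{2/(2p+1)},$$
$$C(p,d)=\frac{1}{(1-\theta)^{\mu}}\sqrt{\frac{1-\theta^2}{1-d^2}},\qquad\Omega_\delta=C(p,d)\,r^{1-\mu}\delta^\mu.$$
In (2) and (3), take
$$W=I,\qquad\alpha=\frac{1-\theta}{2p}\,t_\delta,\qquad B^{-1}=\psi(\Lambda/t_\delta),\qquad\psi(s)=\begin{cases}1,&p\le1,\\[1mm]\dfrac{s^{2p}}{1-\theta+\theta s},&p>1.\end{cases} \tag{14}$$
For $p\le1$, this is the method of [1] with $B=I$.

**Theorem 4.** *For these $G$, $E$, and the choice (14), the following assertions hold.*

*(i) For every $A\in\mathcal A$ and $f_\delta\in F$, equation (2) has a unique solution, and (9), (10) hold on $U$ with $q=d$ and any $0<\gamma\le1$. If $\hat u\in M$ and $\|A(\hat u)-f_\delta\|\le\delta$, then*
$$\|u_\alpha-\hat u\|\le C(p,d)\,r^{1/(2p+1)}\delta^{2p/(2p+1)}. \tag{15}$$

*(ii) Let $t_\delta$ belong to the spectrum of $\Lambda$. If $d\le2p$, then $\Delta=\Omega_\delta$. If $d>2p$, then $\Delta/\Omega_\delta\to1$ as $\delta\to0$ through such values.*

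*(iii) No method satisfies (15) with a constant smaller than $C(p,d)$ for all problems in which (4) holds with $k_0r^0=d$ and $\hat u\in M\cap S(u^0;r^0)$.*

**Proof.** (i) Put $\lambda=2p$, $\ell=(1-\theta)/\lambda$, and $\omega_0=rt_\delta^p$. Then
$$\alpha=\ell t_\delta,\qquad\delta=(1-\theta)\omega_0\sqrt{t_\delta},\qquad(1-d^2)\Omega_\delta^2=(1-\theta^2)\omega_0^2. \tag{16}$$
We have $R=g(\Lambda)K^*$, where $g(t)=\psi(s)/(t\psi(s)+\alpha)$ and $s=t/t_\delta$. Since $0\le tg(t)\le1$, it follows that $\|RE\|\le d$. Hence $T_1$ is a contraction with constant $d$, and Lemma 1 applies.

To obtain (15), we use Lemma 2 with
$$a=\frac{\ell\omega_0^2}{1+\ell},\qquad b=\frac{(1-\theta)\omega_0^2}{1+\ell},\qquad c=\frac{d^2}{\theta(1+\ell)}.$$
If $\theta=d$, then $c=d/(1+\ell)$. If $\theta=\lambda$, then $1+\ell=1/\theta$ and $c=d^2$. In both cases $c<1$ and $a+b=(1-c)\Omega_\delta^2$.

Inequality (11) says that the row operator
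$$N=\big(a^{-1/2}(I-RK)G,\ \ -b^{-1/2}\delta R,\ \ -c^{-1/2}RE\big)$$
satisfies $NN^*\le I$. By the spectral theorem, it is enough that
$$a^{-1}r^2t^\lambda(1-tg(t))^2+b^{-1}\delta^2tg(t)^2+c^{-1}d^2t^2g(t)^2\le1,\qquad t\ge0.$$
In view of (16), this is the inequality
$$(1+\ell)\big[\ell s^\lambda+s\psi(s)^2(1-\theta+\theta s)\big]\le(s\psi(s)+\ell)^2,\qquad s\ge0. \tag{17}$$

Let $\lambda\le2$, so that $\psi=1$. Using $1-\theta=\ell\lambda$, we find that the right side of (17) minus the left side equals
$$\ell(\lambda-\theta)(s-1)^2-\ell(1+\ell)\big[s^\lambda-1-\lambda(s-1)\big].$$
For $\lambda\le1$, this is nonnegative because $\theta\le\lambda$ and $s^\lambda$ is concave. For $1<\lambda\le2$, the weighted arithmetic–geometric mean inequality gives $s^\lambda\le(2-\lambda)s+(\lambda-1)s^2$. The bracket is then at most $(\lambda-1)(s-1)^2$, and the whole expression is at least $\ell^2(s-1)^2$.

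Let $\lambda>2$. The bracket in (17) equals $s^\lambda(s\psi(s)+\ell)$. The case $s=0$ is trivial. For $x=1/s$, inequality (17) becomes
$$1+\ell\le\frac{1}{\theta+(1-\theta)x}+\ell x^\lambda.$$
The right side is convex in $x>0$, and at $x=1$ it has value $1+\ell$ and derivative zero. This proves (17), and hence (15).

(ii) By (i), $\Delta\le\Omega_\delta$. Choose $h_0$ of norm $\omega_0$ in the spectral subspace of $\Lambda$ for a small neighborhood of $t_\delta$. If $d\le2p$, put $h_1=0$. Otherwise choose $h_1$ with $\|h_1\|^2=\Omega_\delta^2-\omega_0^2$ in the spectral subspace for $[\|\Lambda\|/2,\|\Lambda\|]$; it is orthogonal to $h_0$ when $\delta$ is small. Set
$$h=h_0+h_1,\qquad\xi=-(\theta h_0+h_1)/d. \tag{18}$$
By (16), $\|\xi\|=\|h\|=\Omega_\delta$. Also $Kh+E\xi=(1-\theta)Kh_0$, and the norm of this element tends to $\delta$ as the neighborhood shrinks. In the same limit, $h=Gv$ with
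$$\limsup\|v\|^2\le1+\zeta,\qquad\zeta=r^{-2}(\|\Lambda\|/2)^{-2p}\|h_1\|^2.$$
Rescaling the pair and using Theorem 3, we get $\Delta\ge\omega\ge\Omega_\delta(1+\zeta)^{-1/2}$. Here $\zeta=0$ if $d\le2p$, and $\zeta=O(\Omega_\delta^2)$ otherwise.

(iii) Fix $r,\delta$, and numbers $0<d'<d$, $0<t<1$. In this part of the proof, $\theta$, $t_\delta$, $\omega_0$, $\Omega_\delta$, and (18) are formed with $d'$ in place of $d$. Take $U=F=\mathbb R^3$ with basis $e_1,e_2,e_3$, $u^0=0$, and $K=\operatorname{diag}(\sqrt{t_\delta},\sigma,\sigma)$. Let $h_0$ and $h_1$ have the norms specified above and be directed along $e_1$ and $e_2$.

Choose $r^0$ so large that $\rho=r^0d'/d$ satisfies $\rho^2+\Omega_\delta^2\le(r^0)^2$, and put $k_0=d/r^0$. Since $h\perp e_3$, the quadratic operator
$$A(u)=K\big(u+k_0\Omega_\delta^{-2}\langle u,e_3\rangle\langle u,h\rangle\,\xi\big)$$
satisfies (4). The points $u_\pm=\rho e_3\pm th$ lie in $S(0;r^0)$. They also lie in $M$ for large $\sigma$, because $\|G^{-1}u_\pm\|\to t$ as $\sigma\to\infty$. Finally,
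$$\|A(u_+)-A(u_-)\|=2t\|K(h+d'\xi)\|=2t\delta.$$
Any method therefore has worst-case error at least $t\,C(p,d')\,r^{1-\mu}\delta^\mu$. Let $t\to1$ and $d'\to d$. ∎

By (10), for fixed $\gamma$ and $\eta>0$, the error $(1+\eta)\Omega_\delta$ is reached in $O(\ln(1/\delta))$ iterations. As $d\to0$, estimate (15) becomes the optimal linear estimate of [8, 9]. As $d\to1$, the constant grows like $(1-d)^{-\max\{\mu,1/2\}}$, whereas the usual perturbation argument gives $(1-d)^{-1}$.

## 4. CONVEX A PRIORI INFORMATION

Now let $M$ be any bounded closed convex set containing $u^0$ and $\hat u$. We keep the derivative frozen and take for $(u^{k+1},\xi^{k+1})$ any solution of the convex problem
$$\min\big\{\|\xi\|:\ u\in M,\ \xi\in X,\ \|A(u^k)+K(u-u^k)+E\xi-f_\delta\|\le\delta\big\}. \tag{19}$$
This step is related to Ivanov's method of quasi-solutions [12] and to its Gauss–Newton version [14]. Here the linearized residual is measured through $E$.

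**Theorem 5.** *Let (5) hold in $M$ and let $\|A(\hat u)-f_\delta\|\le\delta$. Then process (19) is well defined and, for every $\tau\ge1$,*
$$\|u^k-\hat u\|\le\max\{2\omega(\delta,\tau E),\ \tau^{-k}\|u^0-\hat u\|\}. \tag{20}$$
*Moreover, $\limsup_{k\to\infty}\|u^k-\hat u\|\le2\omega(\delta,E)\le2\Delta$.*

**Proof.** The admissible set in (19) is closed and convex. By (5), it contains a pair $(\hat u,\hat\xi)$ with $\|\hat\xi\|\le\|u^k-\hat u\|$. A minimizer exists by weak compactness. It satisfies $\operatorname{Re}\langle\xi^{k+1},\hat\xi-\xi^{k+1}\rangle\ge0$, so $\|\hat\xi-\xi^{k+1}\|\le\|\hat\xi\|$. Put
$$h=\tfrac12(\hat u-u^{k+1})\in M_0,\qquad\xi=\tfrac1{2\tau}(\hat\xi-\xi^{k+1}).$$
Subtracting the two residuals gives $\|Kh+\tau E\xi\|\le\delta$. If $\|u^{k+1}-\hat u\|\ge\|u^k-\hat u\|/\tau$, then $\|\xi\|\le\|h\|$, and hence $\|h\|\le\omega(\delta,\tau E)$. This proves (20) by induction.

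A pair that is feasible for $\tau E$ becomes feasible for $E$ after division by $1+(\tau-1)\delta^{-1}\|E\|\operatorname{diam}M$. The last assertion follows by letting $k\to\infty$ and then $\tau\downarrow1$ in (20), and applying Theorem 3. ∎

**Remark 1.** The weight cannot be omitted from Theorem 1. Let $U=F=\mathbb R^2$, $u^0=0$, $0<\sigma<1/4$, and
$$A(u)=(u_1-2\sigma u_2^2,\ \sigma u_2).$$
Let $D=M$ be the segment $[-m,m]$, where $m=(\sigma,1)$, so that $B^{-1}=mm^{\mathsf T}$. Condition (5) holds with $E=4\sigma K$, and $\omega_c\le\delta/(\sigma(1-4\sigma))$. Theorem 1 therefore gives an error $O(\delta)$. On the other hand, the exact data $A(m)=(-\sigma,\sigma)$ are orthogonal to $Km=(\sigma,\sigma)$. With $W=I$, process (3) for these data stays at $u^0$ for every $\alpha$ and $\gamma$, and its error exceeds one.

**Remark 2.** Suppose that $K$ is compact, with singular values $\sigma_1\ge\sigma_2\ge\dots>0$ and right singular vectors $e_n$. Then (15) is sharp up to the factor $C(p,d)(1+d)^\mu$ for each individual $A\in\mathcal A$ at the noise levels $\delta_n=(1+d)r\sigma_n^{2p+1}$. Indeed, by the Borsuk–Ulam theorem there is $h\in\operatorname{span}\{e_1,\dots,e_n\}$ with $\|h\|=r\sigma_n^{2p}$ such that $A(u^0+h)-A(u^0-h)$ is orthogonal to $Ke_1,\dots,Ke_{n-1}$. By (5), this difference equals $Kz$ with $\|z\|\le2(1+d)\|h\|$, and then $z\perp e_1,\dots,e_{n-1}$. Hence $\|Kz\|\le2\delta_n$. Since $u^0\pm h\in M$, every method has worst-case error at least $\|h\|=(1+d)^{-\mu}r^{1-\mu}\delta_n^\mu$.

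**Remark 3.** The parameters in Theorems 1 and 4 are chosen a priori from $M$, $E$, and $\delta$. Theorem 1 does not assert that the error vanishes with $\delta$ for every $E$. For $E=\varepsilon I$, any nonzero $h\in M_0$ with $\|Kh\|\le\varepsilon\|h\|$ keeps $\omega$ away from zero. By Theorem 3, no method then converges uniformly over $\mathcal A$ and $M$. For real spaces outside cases (b) and (c) of Theorem 3, we have proved optimality only up to the factor $\sqrt2$, and we do not know whether $\Delta=\omega_c$.
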